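# Data Caps Destabilize Group Suppression for Files with Many Pieces, but a Cap of One File per Peer Permits Stability

Claude

*Autonomous unpublished manuscript*

## I. Abstract

Bilgen and Wagner designed the group suppression protocol for peers who leave as soon as their download ends, partly because such peers pay for the data they send. The protocol does not, however, limit how much a peer uploads before leaving. We study a file of $k$ pieces when each peer stops uploading after $C$ pieces. For all sufficiently large $k$ and every finite $C\ge k$, group suppression is unstable once the arrival rate exceeds $(C+1)/k$ times the seed's upload rate. For every $k\ge2$ and every finite cap, its decentralized version, the forced Friedman protocol and the three-sample common chunk protocol are unstable at high arrival rates. We then construct a decentralized protocol that is stable at every arrival rate although no peer uploads more than $k$ pieces. No protocol achieves this with a smaller cap.

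**Index Terms:** peer-to-peer, stability, missing piece, group suppression, data cap, share ratio.

## II. Introduction

A peer-to-peer network distributes a file by cutting it into $k$ pieces that the downloaders pass among themselves. Its capacity grows with its population only while every piece stays in circulation. Hajek and Zhu [2] showed that this can fail when peers are *non-persistent*, meaning that they leave upon completing the file. If the arrival rate $\lambda$ exceeds the seed's upload rate $U_s$, a *one club* of peers lacking the same single piece grows without bound.

Several remedies give stability at every arrival rate. Peers may linger after finishing [3], or they may decline some useful pieces, as in the forced Friedman and common chunk protocols [4], [5]. Bilgen and Wagner [1] argued that users of metered wireless plans are unlikely to do either. Their *group suppression protocol* instead restricts the uploads of the largest group of identical peers. They proved stability for $k=2$, conjectured it for all $k$, and simulated a decentralized version.

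A user who will not linger because of a data allowance will not upload without limit before finishing, either. We therefore ask whether stability at every arrival rate can be combined with a hard bound $C$ on each peer's uploads, and how small $C$ can be.

For group suppression with many pieces, no finite bound is enough. The one club is silenced, but the other peers assemble its profile from one another and keep joining it. The peers outside the club remain a vanishing fraction of the network. A holder of the rare piece thus spends its whole allowance on club members, who leave at once. For large $k$, allowing each peer to upload the file twice supports an arrival rate of at most about $2U_s$. The three decentralized protocols above fail in a similar way, and for every $k\ge2$.

This failure is avoidable. Our *relay protocol* is stable for all $k\ge2$ and all positive rates with $C=k$, which is the smallest possible cap. As in [1], its peers are non-persistent and *opportunistic*: they accept every useful piece offered.

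Section III gives the model and the Main Theorem. Section IV treats the decentralized protocols, Section V presents the relay protocol, and Section VI concludes. The proofs are in the Appendix.

### A. Other Related Work

Mode-suppression [6] and its combination with rarest-first [7] use global piece counts to obtain stability for all $k$, with mean sojourn times bounded in $\lambda$. These results allow unlimited uploads per peer, and our negative results do not cover those two protocols. De Souza e Silva *et al.* [8] estimate throughput by counting the club members served by holders of the rare piece. They limit upload rates rather than totals. Our Lemma 1 follows this kind of accounting, which goes back to [2].

Our differential equation is a version of the flat model of Massoulié and Vojnović [9], with upload counters added. Having each peer forward one of $k$ stripes $k$ times is the idea behind SplitStream [10] and parallel trees [11]. Those schemes maintain an overlay, whereas our peers meet at random and may leave before forwarding anything. We also borrow polynomial backoff from random access [12].

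## III. Problem Setup, Group Suppression under a Cap and Main Theorem

We use the model of [1]. Empty peers arrive as a Poisson process of rate $\lambda$ and leave upon holding all $k\ge2$ pieces. Let $N(t)$ be the number of peers, not counting the fixed seed. At the times of a Poisson process of rate $\mu$, each peer contacts one of the $N$ peers uniformly at random and may upload one piece to it. The seed makes contacts at rate $U_s$. All three rates are positive, and transfers are instantaneous.

A peer's *profile* is its set of pieces. If one profile has strictly more holders than any other, they form the *largest club*. Under group suppression, its members upload only to peers with more pieces than they have, and the other peers upload whenever they can. The seed chooses uniformly among the peers with the fewest pieces. Each uploaded piece is uniform among the useful ones.

Under a **cap** $C$, a peer that has made $C$ uploads is *spent*. It still downloads and is still seen by others, but it uploads no more. The seed has no cap.

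The state includes all counters and any memory that the protocol uses. A protocol is *stable* if the Markov chain on the states reachable from the empty network is positive recurrent, and *unstable* if that chain is transient.

**Main Theorem:** There is an absolute constant $k_0$ such that, for every $k\ge k_0$ and every finite cap $C\ge k$, the group suppression protocol is unstable whenever
$$\lambda>\frac{C+1}{k}\,U_s .$$

Caps below $k$ are handled, for all protocols, by Theorem 3.

**Sketch of the proof of the Main Theorem:** Suppose that the one club lacks piece $k$ and contains nearly everybody. The seed gives piece $k$ to newcomers at rate $U_s/k$. Each recipient accounts for about $C+1$ departures at most, including its own, so the club grows.

The difficulty is to show that the peers outside the club stay few forever. They form an unsuppressed network with $k-1$ pieces, which could develop its own missing piece syndrome or run out of allowance. On the scale $\sqrt N$, this inner network follows a differential equation. For large $k$ we find a region where it retains every piece and enough allowance, and from which trajectories that have stayed long enough cannot exit. As $N$ grows linearly, the probabilities of escape by random fluctuation are summable. Appendices A, C and D give the proof.

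## IV. The Decentralized Protocols under a Cap

In *decentralized group suppression* [1], a peer considers its own profile and those observed at its last three contacts, the current one included. It acts as a member of the largest club if its own profile is strictly the most frequent in this list. The seed serves the newest of the last five arrivals that is still present, or a uniformly random peer if none is.

The forced Friedman and common chunk protocols [4], [5] pull pieces. At rate $\mu$, each peer draws up to three samples uniformly, with replacement, from the peers and the seed. It downloads at most one piece. The seed therefore uploads at rate at most $3\mu$, and for these protocols we set $U_s=3\mu$. We use only the following property, which both have. (A peer that draws one sample is regarded as ignoring the other two.)

**(M)** If the first sample is unspent and holds pieces that the sampler lacks, and the other two have the sampler's profile, then the sampler downloads a uniformly chosen such piece.

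**Theorem 2:** For every $k\ge2$ and every finite cap $C\ge k$, decentralized group suppression, the forced Friedman protocol and the three-sample common chunk protocol are unstable whenever $\lambda>4k(C+1)U_s$.

The proof is in Appendices A and B. A bounded sample cannot keep the one club from serving a group that makes up a fixed fraction of the network. Such groups therefore never form, and the rare piece has nowhere to multiply.

## V. The Relay Protocol and the Smallest Cap

The relay protocol has four rules.

1. Each arriving peer draws a *label* uniformly from $\{1,\dots,k\}$ and shows it along with its profile.
2. The seed contacts a uniformly random peer. It gives an empty peer the piece named by that peer's label. It gives any other peer a uniformly random useful piece.
3. The first time that a nonempty peer with label $h$ contacts an empty peer with label $h$, it uploads piece $h$. This is its *relay*.
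4. That peer also makes up to $k-1$ *deliveries* of piece $h$. At its $j$th contact since becoming nonempty, if a delivery remains and the target is nonempty and lacks $h$, it delivers with probability $j^{-1/2}$.

There are no other uploads. A peer's first piece is always the one named by its label, so the rules are well defined. No peer needs the rates, the piece frequencies or another peer's upload count.

Rule 3 reserves one copy of each piece for a newcomer who will pass it on. Rule 4 quiets old peers, so that they seldom complete a newcomer's file before it has used its allowance.

**Theorem 3:** Let $k\ge2$.

(a) Under the relay protocol no peer uploads more than $k$ pieces, and the network is stable for all $\lambda,U_s,\mu>0$.

(b) Under any protocol with cap $C<k$, we have $N(t)\to\infty$ almost surely whenever $\lambda>U_s/(k-C)$.

The proof is in Appendix E.

## VI. Conclusion

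The smallest upload cap compatible with stability at every arrival rate is exactly the size of the file. Group suppression meets no finite cap when the file has many pieces, and its decentralized version meets none for any $k\ge2$. These results do not contradict the conjecture of [1], which concerns uncapped peers.

Two questions remain. Our $k_0$ is very large, and we have not determined which small $k$ let centralized group suppression tolerate a cap. We have also not bounded the sojourn time of the relay protocol. It would be interesting to know whether cap $k$ permits a mean sojourn time bounded in $\lambda$ when upload counts are private.

## References

[1] O. Bilgen and A. B. Wagner, "A new stable peer-to-peer protocol with non-persistent peers," arXiv:1708.09087, 2017.

[2] B. Hajek and J. Zhu, "The missing piece syndrome in peer-to-peer communication," *Stochastic Systems*, vol. 1, 2011.

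[3] J. Zhu and B. Hajek, "Stability of a peer-to-peer communication system," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] H. Reittu, "A stable random-contact algorithm for peer-to-peer file sharing," *IWSOS*, 2009.

[5] B. Oğuz, V. Anantharam and I. Norros, "Stable distributed P2P protocols based on random peer sampling," *IEEE/ACM Trans. Netw.*, vol. 23, 2015. See also arXiv:1107.3166.

[6] V. Reddyvari, P. Parag and S. Shakkottai, "Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks," arXiv:1904.04191, 2019.

[7] N. Khan, M. Moharrami and V. Subramanian, "Rarest-first with probabilistic-mode-suppression," arXiv:2211.00213, 2022.

[8] E. de Souza e Silva, R. M. M. Leão, D. S. Menasché and D. Towsley, "On the scalability of P2P swarming systems," *Computer Networks*, vol. 151, 2019.

[9] L. Massoulié and M. Vojnović, "Coupon replication systems," *ACM SIGMETRICS*, 2005.

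[10] M. Castro *et al.*, "SplitStream: High-bandwidth multicast in cooperative environments," *ACM SOSP*, 2003.

[11] E. W. Biersack, P. Rodriguez and P. Felber, "Performance analysis of peer-to-peer networks for file distribution," *QofIS*, 2004.

[12] J. Håstad, T. Leighton and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

[13] R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," *Probability Surveys*, vol. 5, 2008.

## Appendix

Put $m=k-1$ and $[m]=\{1,\dots,m\}$. The *club* consists of the peers with profile $[m]$. All other peers are *outsiders*, and those holding piece $k$ are *carriers*. Let $a(t)$ and $d(t)$ count the arrivals and departures in $[0,t]$.

"With high probability" (whp) refers to $n=N(0)\to\infty$ with all parameters fixed. For any fixed $\theta>0$, whp $|a(t)-\lambda t|\le\theta t+n^{2/3}$ for all $t$.

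We use Bernstein's inequality in the following form. While the compensator of a counting process is at most $v\ge1$, the two differ by at most $v^{2/3}$, except with probability $2\exp(-v^{1/3}/3)$.

Under each protocol of Sections III–V, the seed alone can empty the network. To prove instability, it therefore suffices to find a reachable state from which $N(t)\to\infty$ with positive probability.

### A. Departures while the club dominates

**Lemma 1:** Run a protocol of the Main Theorem or Theorem 2 from a state with $O(\sqrt n)$ outsiders. Let $(C+1)\iota<\lambda'$, and let $\delta>0$ be a sufficiently small constant. Let $\zeta$ be a stopping time before which $N\ge n/2$, there are at most $\delta N$ outsiders, and the seed uploads piece $k$ with intensity at most $\iota$. Then whp
$$d(t)\le\lambda't+n^{2/3}\qquad\text{for all }t\le\zeta .$$

**Proof:** Under decentralized group suppression, call each contact made by an unspent carrier a *trial*. Under the other protocols, a trial is an upload by a carrier. A trial is *stray* if its target is an outsider.

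Given the past, a trial is stray with probability at most $6\delta$. This is immediate for decentralized group suppression. Under group suppression, carriers are outside the largest club, so every contact from an unspent carrier to the club is an upload. Under the pull protocols, an unspent carrier uploads to outsiders at rate at most $3\mu\delta$, and by (M) it uploads to the club at rate at least $\mu/2$.

Let $Q$, $J$ and $I$ count the trials, the stray trials and the peers that have been carriers, up to time $t$. We claim that
$$Q\le(C+1)I+2J.$$
This needs proof only for decentralized group suppression. There, a carrier whose current and previous contacts are club members does not suppress itself. Hence a trial that is not an upload is the carrier's first trial, is stray, or directly follows one of its stray trials.

By Azuma's inequality and a union bound over the number of trials, whp $J\le7\delta Q+\sqrt n$ throughout. For small $\delta$ this gives $J\le14\delta(C+1)I+2\sqrt n$. The number $\sigma$ of seed uploads of piece $k$ is whp at most $(1+\delta)\iota t+\sqrt n$ throughout.

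Now $I\le I(0)+\sigma+J$. Every departing peer has obtained piece $k$, so $d\le I(0)+\sigma+CI$. Therefore
$$d(t)\le\frac{(C+1)(1+\delta)\iota}{1-14\delta(C+1)}\,t+O(\sqrt n).\qquad\blacksquare$$

### B. Proof of Theorem 2

Start with $n$ club members who have uploaded nothing. This state is reachable by seed uploads alone. Take $\iota=U_s$, $\lambda'=\lambda/(4k)$ and $\delta\le1/(4C)$ in Lemma 1. Let $\zeta$ be the first time that $N<n/2$ or there are more than $\delta N$ outsiders.

Whp, for $t\le\zeta$,
$$n-2n^{2/3}+\tfrac34\lambda t\le N(t)\le 2n+2\lambda t,\qquad k\,d(t)\le N(t)/2. \tag{1}$$
At most $kd+mN$ pieces have been transferred. The peers present thus have total remaining allowance at least $CN-kd-mN\ge N/2$. So at least $N/(2C)$ peers are unspent, and before $\zeta$ at least $N/(4C)$ of them are in the club.

Put $n_i=n+i$. Whp, for every integer $i\ge0$, there are at most $\sqrt{n_i}$ arrivals in $[i,i+1]$, and the increments there of each counting process used below are within $O(n_i^{2/3})$ of those of its compensator. This follows from a union bound, since the intensities are $O(n_i)$. We work on this event.

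**Claim:** For each $\gamma>0$ there is $\theta>0$ such that the following holds for large $n$. If $i+1<\zeta$ and some outsider profile $B$ has at least $\gamma n_i$ holders at time $i$, then outsiders make at least $\theta n_i$ downloads in $[i,i+1]$.

Suppose that they make fewer, with $\theta\le\gamma/2$. Then $B$ keeps at least $\gamma n_i/2$ holders during the interval. Note that $B$ lacks a piece of $[m]$. The positive constants $b_1,b_2$ below do not depend on $\theta$.

**Case 1: The pull protocols.** By (M), holders of $B$ download from unspent club members at total rate at least $b_1n_i$. This is a contradiction for small $\theta$.

**Case 2: Decentralized group suppression.** Let $M(t)$ count the unspent club members whose latest contact had profile $B$, and put $\bar M=\int_i^{i+1}M\,dt$. Such a member uploads if its next contact also has profile $B$. These uploads have intensity at least $b_1M$, so
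$$b_1\bar M\le(\theta+o(1))n_i.$$
Contacts from the other unspent club members to holders of $B$ have intensity at least $b_2n_i-\mu M$. Each one increases $M$ or is a download by an outsider. A peer stops being counted in $M$ only when it makes or receives a contact, which happens with total intensity at most $2\mu M+U_s$. Hence
$$M(t)\ge b_2n_i(t-i)-3\mu\bar M-(\theta+o(1))n_i.$$
Integrating gives $(1+3\mu)\bar M\ge(b_2/2-\theta-o(1))n_i$. For small $\theta$ this contradicts the upper bound on $\bar M$, which proves the Claim.

Let $W$ be the total number of pieces that outsiders lack. It increases only at arrivals, by $k$, and each download by an outsider decreases it. If $W(i)\ge k2^k\gamma n_i$ and $i+1<\zeta$, the Claim gives $W(i+1)\le W(i)$. By induction,
$$W(t)\le k2^k\gamma(n+t)+2k\sqrt{n+t}\qquad\text{for }t\le\zeta.$$
For small $\gamma$ and large $n$, this is less than $\delta N(t)$ by (1). There are at most $W$ outsiders, so $\zeta=\infty$ and $N(t)\to\infty$. $\blacksquare$

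### C. The differential equation for the outsiders

Let $C\ge k$ and $0<\beta<1/k$. A *type* is a pair $(S,u)$ with $S\subsetneq[m]$ and $0\le u\le C$. Write $e_{S,u}$ for its unit vector, and set $e_{[m],u}=0$. We study nonnegative solutions of
$$\dot x=\pi+\sum_{(A,u):\,u<C}\ \sum_{(B,v)}\ \sum_{j\in A\setminus B}\frac{x_{A,u}\,x_{B,v}}{|A\setminus B|}\big(e_{A,u+1}-e_{A,u}+e_{B\cup\{j\},v}-e_{B,v}\big), \tag{2}$$
where
$$\pi=(1-k\beta)e_{\emptyset,0}+\beta e_{\emptyset,C}+\beta\sum_{j\le m}e_{\{j\},0}.$$
The equation preserves nonnegativity, and the total mass grows at rate at most one. So solutions exist for all positive times.

Fix $\varepsilon=10^{-4}$, $c=10^{-6}$ and $C'=\min\{C,\lceil(1+\varepsilon)m\rceil\}$. Note that $C'\ge m+1$. Define
$$Y=\sum x_{S,u},\qquad P=\sum_{u<C}x_{S,u},\qquad H_j=\sum_{u<C,\ S\ni j}\frac{x_{S,u}}{|S|},$$
$$\Gamma=\sum x_{S,u}\big[(C'-u)^+-(m-|S|)\big].$$
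These measure the total mass, the unspent mass, the supply of piece $j$, and the excess of allowance over need. Let $G$ be the compact set of $x\ge0$ satisfying
$$Y\le3\sqrt m,\quad P\ge\frac{\sqrt m}4,\quad \min_jH_j\ge\frac{cP}m,\quad \Gamma\ge-7\varepsilon m^{3/2},\quad x_{\emptyset,0}\ge\frac{1-k\beta}{4\sqrt m}.$$
Let $G^\circ$ be the subset where these five inequalities are strict.

**Lemma 2:** For all $m$ above an absolute constant, the following hold.

(a) A solution that lies in $G$ on $(-\infty,0]$ has $x(0)\in G^\circ$.

(b) There is a point $x^\circ$, with no mass on the types $(\emptyset,u)$ for $0<u<C$, whose forward solution stays in $G^\circ$.

**Proof:** Along a solution in $G$, change time by $d\tau=P\,dt$, and put
$$\nu=\frac1P\in\Big[\frac1{3\sqrt m},\frac4{\sqrt m}\Big],\qquad \rho=\frac YP\in[1,12].$$
Then (2) is the forward equation for *tagged peers* that are born at rate $\nu$ with law $\pi$ and evolve as follows. A peer with set $S$ gains a piece $j\notin S$ at rate
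$$\frac1P\sum_{u<C,\ A\ni j}\frac{x_{A,u}}{|A\setminus S|}\ \ge\ \frac{H_j}P\ \ge\ \frac cm. \tag{3}$$
Its counter $w$ increases at rate $\rho-P^{-1}\sum_{B\supseteq S,\,v}x_{B,v}$. Its type is $(S,\min\{w,C\})$, and it is *gone* once $S=[m]$. The evolution of $S$ does not depend on $w$.

To obtain $x^\circ$, we introduce a *reference regime* in which $\nu=1/\sqrt m$ and $\rho=1$. In it, a peer gains a uniformly chosen missing piece at rate one, and its counter increases at rate one while $S\ne\emptyset$. Let $x^\circ$ be the resulting stationary mass vector.

A *history* is one of the following:

- a solution as in (a);
- the reference regime on $(-\infty,0]$;
- the reference regime up to some $\tau_0<0$, followed by a solution from $x^\circ$ that lies in $G$ on $[\tau_0,0]$.

We show that every history ends in $G^\circ$. This gives (a) and $x^\circ\in G^\circ$. It also gives (b), by considering the first time that the solution from $x^\circ$ leaves $G^\circ$.

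In any history, each missing piece arrives at rate at least $c/m$, so mass from the infinite past vanishes. Thus
$$x_{S,u}(0)=\int_0^\infty\nu(-s)\,\mathbb P\{\text{a peer born at }-s\text{ has type }(S,u)\text{ at }0\}\,ds. \tag{4}$$
A truncated history is again a history, so estimates proved at time $0$ hold at all earlier times. In this proof, asymptotic notation refers to $m\to\infty$, uniformly in $C$, $\beta$ and the history. An event is *overwhelming* if its probability is $1-O(m^{-10})$.

**Step 1: Downloads.** For nonempty $R\subseteq[m]$, a peer of age $s$ satisfies
$$\mathbb P\{S\cap R=\emptyset\}\le e^{-c|R|s/m}. \tag{5}$$
By (4), the mass holding no piece of $R$ is at most $4\sqrt m/(c|R|)$. A peer missing $r$ pieces therefore downloads at rate at least $1-16/(cr)$.

A peer of age in $[m/26,m/13]$ is present and unspent with probability $1-o(1)$, since its download rate is at most $1$ and its counter rate is at most $12$. It holds any given piece with probability at least $1-e^{-c/26}$. So each piece is held by a fraction at least $c_1$ of the unspent mass, where $c_1>0$ is absolute.

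The download rate thus lies between $\max\{c_1,1-16/(cr)\}$ and $1$. The reciprocals of the lower bounds, summed over $r$, give $m+O(\log m)$. Comparing the holding times with independent exponentials and applying Chernoff bounds, the following event is overwhelming:
$$\big||S|-\min\{s,m\}\big|\le m^{2/3}\text{ at all ages }s,\text{ and the peer is gone by age }m+m^{2/3}. \tag{6}$$
The mass older than $m+m^{2/3}$ is $O(m^{-7})$, by (6) for ages up to $m^3$ and by (5) for greater ages.

**Step 2: Uploads.** Let $V(s)=\int_{-s}^0\rho\,d\tau$. We claim that a peer born unspent at $-s$, with $s\le2m$, overwhelmingly has
$$w=V(s)+O(m^{2/3}). \tag{7}$$
Given the path of $S$, the counter is Poisson with mean $V(s)-\Lambda$. Here $\Lambda$ is the integral of $P^{-1}\sum_{B\supseteq S,\,v}x_{B,v}$, or of $\mathbf 1\{S=\emptyset\}$ in the reference regime.

Ages below $m^{2/3}$ contribute $O(m^{2/3})$ to $\Lambda$. So do the sets $B$ with $|B|>m-m^{2/3}$, whose mass is $O(m^{1/6})$ by (6). By (5), the rest of $\Lambda$ has expectation $O(me^{-cm^{1/3}})$. Markov's inequality and Poisson concentration give (7).

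**Step 3: Few peers are spent.** Let $s^*$ be the largest $s\le m$ with $V(s)\le C$, and put $\varphi(s)=(C'-V(s))^+-(m-s)$. Since $V'\ge1$ and $\beta<1/m$, equations (4), (6) and (7) give
$$Y=\int_0^m\nu(-s)\,ds+o(\sqrt m),\qquad P=\int_0^{s^*}\nu(-s)\,ds+o(\sqrt m), \tag{8}$$
$$\Gamma=\int_0^m\nu(-s)\varphi(s)\,ds+o(m^{3/2}). \tag{9}$$
We claim that $s^*\ge0.9m$. In the pure reference regime $s^*=m$, so assume that $x(0)\in G$. We have $\varphi\le C'-m\le\varepsilon m+1$ on $[0,m]$. If $s^*<0.9m$, then $\varphi(s)=-(m-s)$ on $[0.9m,m]$, and
$$\Gamma\le\big(3\varepsilon-\tfrac1{600}+o(1)\big)m^{3/2}<-7\varepsilon m^{3/2}.$$
This contradicts $x(0)\in G$.

**Step 4: The bounds on $P$, $Y$ and $x_{\emptyset,0}$.** By (8), $P\ge(0.3-o(1))\sqrt m$.

For $\tau\in[-m/2,0]$, put $Z(\tau)=\int_{-m/2}^\tau\nu$. Applying (8) at time $\tau$ gives $Z\le P+o(\sqrt m)$. Hence $ZZ'=Z\nu\le1+o(1)$; in the reference regime, $Z\nu\le1/2$ directly. So $Z(0)\le(1+o(1))\sqrt m$. The same bound holds for the integral of $\nu$ over $[-m,-m/2]$, and therefore $Y\le(2+o(1))\sqrt m$.

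Empty peers download at rate at most one, so (4) gives $x_{\emptyset,0}\ge(1-k\beta)/(3\sqrt m)$. All three inequalities are strict.

**Step 5: The bound on $\Gamma$.** Suppose first that $V(m)\le(1+2\varepsilon)m$. Since $V(s)-s$ is nondecreasing, $\varphi\ge-2\varepsilon m$ on $[0,m]$. Then (9) gives $\Gamma\ge-(4\varepsilon+o(1))m^{3/2}$.

Otherwise the history ends with a stretch of a solution in $G$. By (6) and (7), a tagged peer overwhelmingly does not have both $|S|=m-1$ and $u<C'$ at time $0$. The mass $z$ of such peers is thus $O(m^{-7})$.

In the original time, births add $(1-\beta)(C'-m)\ge1/2$ to $\Gamma$ per unit time. A transfer does not decrease $\Gamma$ unless it removes a receiver with counter $u<C'$, and then it decreases $\Gamma$ by at most $C'$. Hence at time $0$,
$$\dot\Gamma\ge\tfrac12-C'Pz>0.$$
Since $\Gamma\ge-7\varepsilon m^{3/2}$ just before time $0$, the inequality is strict at time $0$.

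**Step 6: The bound on $H_j$.** We first improve (3) for nearly complete receivers. A peer of age in $[0.5m,0.8m]$ is present, is unspent and has at least $0.4m$ pieces, with probability $1-o(1)$. It holds $j$ with probability at least $1-e^{-c/2}>c/3$. So the unspent holders of $j$ with $|A|\ge0.4m$ have mass at least $c\sqrt m/30\ge cP/90$.

For such a holder and a receiver with $|S|\ge0.8m$ that lacks $j$,
$$\frac1{|A\setminus S|}\ge\frac5m\ge\frac1{|A|}+\frac{2.5}m.$$
That receiver therefore gains $j$ at rate at least $(1+\frac1{36})c/m$. This also holds in the reference regime.

Put $g(s)=s+(s-0.81m)^+/36$. By (6), whatever its type at birth, a peer of age $s\le m$ holds $j$ with probability at least
$$1-e^{-cg(s)/m}-O(m^{-10})\ \ge\ (1-c)\,\frac{c\,g(s)}m-O(m^{-10}).$$
For ages in $[m^{3/4},s^*-m^{3/4}]$, a peer born unspent is overwhelmingly present and unspent, with $|S|\le(1+o(1))s$. Hence
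$$H_j\ge(1-o(1))(1-c)\frac cm\int_{m^{3/4}}^{s^*-m^{3/4}}\nu(-s)\frac{g(s)}s\,ds.$$
We have $g(s)/s\ge1$ everywhere, and $g(s)/s\ge1+\frac1{810}$ on $[0.85m,0.9m]$. The integral of $\nu(-s)$ over that interval is at least $\sqrt m/60\ge P/180$. By (8),
$$H_j\ge(1-c)\Big(1+\frac1{145800}-o(1)\Big)\frac{cP}m>\frac{cP}m.\qquad\blacksquare$$

### D. Proof of the Main Theorem

Fix $k$ large enough for Lemma 2, and put $\beta=U_s/(k\lambda)<1/k$. There are $T,\eta>0$ with the following two properties.

(i) If a solution stays within distance $\eta$ of $G$ for a time at least $T$, then every nonnegative vector within $\eta$ of its endpoint lies in $G$.

(ii) Every nonnegative vector within $\eta$ of the solution from $x^\circ$, at a time in $[0,T]$, lies in $G$.

Indeed, if (i) failed for all $T$ and $\eta$, take counterexamples with $T\to\infty$ and $\eta\to0$, shifted to end at time $0$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution lying in $G$ on $(-\infty,0]$ with $x(0)\notin G^\circ$. This contradicts Lemma 2(a). Property (ii) follows from Lemma 2(b) after decreasing $\eta$.

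Give a non-carrier outsider the type formed by its profile and upload count. Give a carrier with profile $S\cup\{k\}$ the type $(S,C)$, whatever its count. Let $X(t)$ be the vector of type counts, and put
$$\xi(t)=X(t)\big/\sqrt{\lambda N(t)/\mu}.$$

**Step 1: The initial state.** For large $n$, we show that a state with $n$ peers and $X=\sqrt{\lambda n/\mu}\,x^\circ+O(1)$ is reachable.

The seed can give a newcomer any profile no larger than those already present. In order of decreasing profile size, create $n-O(\sqrt n)$ club members, the required outsiders, and $O(\sqrt n)$ auxiliary pairs with profiles $[m]\setminus\{1\}$ and $[m]\setminus\{2\}$. Use carriers for the types with $u=C$.

To raise an outsider's count by one, let a newcomer take one piece from it and the rest of $[m]$ from a fresh auxiliary pair. Finally, let auxiliaries of the two profiles alternately move one another into the club until only one remains. Each auxiliary makes at most $m$ uploads, and only the club is ever suppressed. We start from the resulting state.

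**Step 2: Growth.** Choose $\lambda'\in((C+1)U_s/k,\lambda)$, and put $\gamma=(\lambda-\lambda')/2$. Let $\zeta$ be the first time that $\xi\notin G$ or $N(t)<n/2+\gamma t$.

Before $\zeta$ there are $O(\sqrt N)$ outsiders, so the club is the largest club and uploads nothing. There is also an empty peer, so the seed gives each piece to empty peers at rate $U_s/k$. By Lemma 1, whp $N(t)\ge n-2n^{2/3}+\gamma t$ for all $t\le\zeta$. It remains to exclude an exit of $\xi$ from $G$.

**Step 3: No exit.** Put $t_0=0$ and
$$N_i=N(t_i),\qquad \ell_i=\sqrt{N_i/(\lambda\mu)},\qquad t_{i+1}=t_i+T\ell_i.$$
If $t_i<\zeta$, consider the window $[t_i,\min\{t_i+3T\ell_i,\zeta\}]$. Except with conditional probability $O(N_i^{-2})$, the following hold in it.

- There are $O(\sqrt{N_i})$ arrivals and seed contacts. Hence only $O(\sqrt{N_i})$ peers are ever outsiders. By the cap, they make $O(\sqrt{N_i})$ uploads, so $N=N_i+O(\sqrt{N_i})$.
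- At most $N_i^{1/4}$ uploads go from carriers to outsiders, since each upload by a carrier does so with probability $O(N_i^{-1/2})$.
- The count of each other kind of transition of $X$ is within $O(N_i^{1/3})$ of its compensator.

These other transitions are exactly the ones in (2). With time measured in units of $\ell_i$, it follows that $\xi$ satisfies the integral form of (2) up to an error $O(N_i^{-1/6})$. By Gronwall's inequality, as in [13], $\xi$ stays within $\eta$ of the solution from $\xi(t_i)$ throughout the window. For $i=0$, it also stays within $\eta$ of the solution from $x^\circ$.

For large $n$ we have $t_i\ge i$ and $N_i\ge n/2+\gamma i$ whenever $t_i<\zeta$. So whp these conclusions hold in all windows at once.

Suppose that $\zeta<\infty$. If $\zeta\le t_1$, then (ii) gives $\xi(\zeta)\in G$. Otherwise $t_{i+1}<\zeta\le t_{i+2}$ for some $i$. Since $\ell_{i+1}\le2\ell_i$, the time $\zeta$ lies in window $i$, at least $T\ell_i$ after its start. Then (i) gives $\xi(\zeta)\in G$. Together with Step 2, this shows that whp $\zeta=\infty$ and $N(t)\to\infty$. $\blacksquare$

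### E. Proof of Theorem 3

For (b), the peers upload at most $C(N(0)+a(t))$ pieces by time $t$, and the seed uploads at most $U_st+o(t)$. Each newcomer needs $k$ pieces. So almost surely
$$\liminf_{t\to\infty}N(t)/t\ge\lambda-(C\lambda+U_s)/k>0.$$

For (a), the cap holds by construction. Put
$$b=\frac1{5k},\qquad \kappa=\frac{U_sb}{k^2(3+\lambda)},\qquad T=1+\frac{3+\lambda}\kappa.$$
Start from any state with $n$ peers. Let $\zeta$ be the first time that $N\le n/4$, and let $\zeta'=\min\{\zeta,Tn\}$. We show that whp $\zeta\le Tn$. All estimates are uniform in the initial state.

A peer *starts* when it receives its first piece. Let $E_h$ count the empty peers with label $h$, and put $E=\sum_hE_h$. Let $R_h$ count the nonempty peers with label $h$ whose relay is unused. Let $D_h$ count the nonempty peers lacking piece $h$.

Let $\Phi$ be the sum of $j^{-1/2}$ over the nonempty peers, where $j$ is the index of the peer's next contact. Any given nonempty peer downloads at rate at most $r=(U_s+\mu\Phi)/N$.

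**Step 1: Empty peers become few.** The sum of $j^{-1/2}$ over $q$ contacts by one peer is at most $2\sqrt q$. Hence $\mathbb E\int_0^{Tn}\mu\Phi\,dt=O(n^{3/2})$, and so $\mathbb E\int_0^{\zeta'}r\,dt=O(\sqrt n)$.

Let $M=\lceil n^{1/4}\rceil$. A relay leaves $R_h$ unchanged. The process $\min\{R_h,M\}$ rises at rate $U_sE_h/N$ while $R_h<M$, and it falls at rate at most $Mr$. Therefore
$$U_s\,\mathbb E\int_0^{\zeta'}\frac{E_h}N\mathbf 1\{R_h<M\}\,dt\le M+M\cdot O(\sqrt n).$$
Relays of piece $h$ have intensity $\mu R_hE_h/N$, and their expected number is $O(n)$. So the corresponding integral over $\{R_h\ge M\}$ has expectation $O(n/M)$. Altogether,
$$\mathbb E\int_0^{\zeta'}\frac EN\,dt=O(n^{3/4}). \tag{10}$$

Whp, the number of arrivals of each label in every subinterval of $[0,Tn]$ is within $O(n^{2/3})$ of its mean, and $N\le(1+2\lambda T)n$ throughout. Suppose that $E(t)>n^{0.9}$ at some $t\in[n/2,\zeta']$. Then $E\ge n^{0.9}/3$ during the preceding $n^{0.9}/(2\lambda)$ time units, so the integral in (10) is $\Omega(n^{0.8})$. By Markov's inequality, whp $E\le n^{0.9}$ on $[n/2,\zeta']$.

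Consequently, the number of starts of each label in any $[s,t]\subseteq[n/2,\zeta']$ is
$$\lambda(t-s)/k+O(n^{0.9}). \tag{11}$$

**Step 2: Deliveries in demand are rarely lost.** At any time in $[n,\zeta']$, all but $O(n^{0.9})$ nonempty peers started at least $n^{0.9}$ time units earlier, by (11). Whp each of those has made at least $\mu n^{0.9}/2$ contacts since starting. Thus whp $r\le Kn^{-0.1}$ on $[n,\zeta')$, for a constant $K$.

Call a time in $[n,\zeta')$ *$h$-good* if $r\le Kn^{-0.1}$, $N\le(1+2\lambda T)n$ and $D_h\ge bn$. Put $\Delta=n^{0.05}$. A peer with label $h$ is *late* if the $\Delta$ time units after its start are all $h$-good, but it makes fewer than $k-1$ deliveries in them.

Condition on the past at its start, and follow the peer for $\Delta$ time units or until time ceases to be $h$-good. It departs with probability $O(\Delta n^{-0.1})$. It makes more than $2\mu\Delta$ contacts with probability $o(1)$. Until one of these happens, it delivers with intensity $\Omega(\Delta^{-1/2})$ as long as a delivery remains. Since $\Delta^{1/2}\to\infty$, it is late with probability $o(1)$. By Markov's inequality, whp there are $o(n)$ late peers.

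**Step 3: The seed drains the backlog.** The seed uploads piece $h$ to nonempty peers with intensity at least $U_sD_h/(kN)$. Whp the number of these uploads is within $o(n)$ of its compensator on every subinterval of $[0,Tn]$. Work on all the preceding events, and suppose that $\zeta>Tn$.

Consider an interval $[s,t)\subseteq[n,Tn]$ on which $D_h\ge bn$. The count $D_h$ gains one for each start of a peer with another label. It loses $k-1$ for each peer with label $h$ that starts in $[s,t-\Delta)$ and is not late. By (11), both totals are $(k-1)\lambda(t-s)/k+o(n)$. Hence
$$D_h(t)\le D_h(s)-\int_s^t\frac{U_sbn}{kN(v)}\,dv+o(n). \tag{12}$$

We have $D_h(n)\le N(n)\le(2+\lambda)n$. By (12), $D_h\le(2+\lambda+o(1))n$ on $[n,Tn]$, and so
$$N\le E+\sum_hD_h\le k(3+\lambda)n$$
there. The integrand in (12) is therefore at least $\kappa$.

By the choice of $T$, the count $D_h$ must drop below $bn$ during $[n,Tn]$. If it is at least $bn$ at time $Tn$, apply (12) from its last upcrossing of that level. In either case $D_h(Tn)\le bn+o(n)$. Then $N(Tn)\le n/5+o(n)$, which contradicts $\zeta>Tn$.

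**Step 4: Positive recurrence.** We have shown that $\mathbb P\{\zeta>Tn\}\to0$ uniformly in the initial state. Since $N(\zeta')\le n+a(Tn)$, there is $n_0$ such that $\mathbb EN(\zeta')\le n/2$ whenever $n>n_0$. Each such round lasts at most $T$ times its initial population. Iterating, the expected time to reach $\{N\le n_0\}$ from population $n$ is at most $2Tn$.

From any state with $N\le n_0$, the network empties within one time unit if there is no arrival and the seed makes $kn_0$ contacts. This event has a fixed positive probability. In any case, the expected population after that time unit is at most $n_0+\lambda$. Repeating these attempts shows that the empty state has finite mean return time. $\blacksquare$
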